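# The Round Complexity of On-Policy Reverse-KL Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation alternates between generating student trajectories and having a teacher score them. The minimax-optimal reverse-KL algorithm of Liu, Wei and Zimmert alternates after each of its $T$ episodes. How many alternations does the optimal guarantee require?

We determine this number up to universal constants, allowing misspecification and any horizon. Under their relative second-moment condition with a fixed constant $B$, the answer is $(1+o(1))\log T/\log\log T$. With a fixed number $R$ of rounds, the optimal estimation error decays only as $(\log T)^{-R}$. Under their likelihood-ratio condition, $\Theta(B_\infty)$ rounds are necessary and sufficient, however large $T$ is. The two conditions give the same full-feedback statistical rate, but they require very different amounts of interaction.

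## 1 Introduction

A teacher can score a batch of finished responses in parallel. The sequential cost of on-policy distillation is therefore the number of *rounds* in which the learner waits for scores before choosing new rollouts.

For a class $\Pi$ of $N$ students, Liu, Wei and Zimmert (2026), henceforth LWZ, prove the minimax-optimal guarantee
$$
L(\widehat\pi)\lesssim B\Big(L^\star+\frac{\log(N/\delta)}T\Big)\quad\text{with probability at least }1-\delta. \tag{1}
$$
Here $L$ is the trajectory reverse KL, $L^\star$ is its minimum over $\Pi$, and $B$ is a boundedness parameter. They obtain (1) from one batch of teacher-generated trajectories, or from $T$ rounds of student-generated ones. We ask how many of those $T$ rounds are needed. Table 1 gives the answer.

**Table 1.** Matching upper and lower bounds for large $T$, with $D=\log(T/B)$. Every upper bound keeps the approximation term in (1).

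| Condition | Rounds needed for (1) | Estimation error with $R$ rounds |
|---|---|---|
| Relative second moment | $\Theta\big(B\log(eD)+\frac{D}{\log(e+D/B)}\big)$ | $B\,(\Theta(B/\log T))^R$ for fixed $R$ |
| Likelihood ratio | $\Theta(B_\infty)$ | $B_\infty e^{\Theta(B_\infty/R)}\log(N/\delta)/T$ |
| Second moment, $\log_2N\le B/40$ | $\Theta(\log N)$ | $BN^{1/R}(R+\log\frac1\delta)/T$ for $R\le\log_2N$ |

The first row is the main result. Its proof uses the moment condition as an exploration resource. Students with small clipped loss have small reverse KL, so the channel from student to trajectory has small capacity. A suitable mixture then covers most of every student's trajectories, and scoring that mixture lowers the clipped loss again.

**Related work.** The model and the clipped loss are from LWZ. Yao, Dou and Liu (2026) analyze one round from a given rollout policy in terms of a $\chi^2$ prefix shift. Li and Zhang (2022, 2024) count rounds in interactive imitation learning, with bounds polynomial in the horizon and the inverse accuracy. We know of no earlier characterization of the rounds needed for (1). Appendix A credits further ideas.

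## 2 Problem formulation

**Notation.** The symbol $\lesssim$ hides universal constants. We write $D_{\rm H}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ and $\langle w,f\rangle=\sum_\pi w(\pi)f(\pi)$.

**Setting.** The MDP has horizon $H$ and finite state and action sets. Policies may depend on the prefix $\xi_h=(s_1,a_1,\dots,s_h)$; taking prefixes as states makes them Markov. Let $P^\pi$ be the trajectory law of $\pi$, and let $Q=P^{\pi^\star}$ be that of the teacher. For a distribution $w$ on $\Pi$, put $P^w=\sum_\pi w(\pi)P^\pi$. Assume $N=|\Pi|\ge2$. Define
$$
k_h=\mathrm{KL}\big(\pi(\cdot|\xi_h)\,\|\,\pi^\star(\cdot|\xi_h)\big),\qquad K_\pi=\sum_hk_h,\qquad L(\pi)=\mathrm{KL}(P^\pi\|Q)=\mathbb E_{P^\pi}K_\pi .
$$
Let $\pi^\dagger\in\Pi$ attain $L^\star$. The clipped loss is $\overline L(\pi)=\mathbb E_{P^\pi}\min\{1,K_\pi\}$. Its increments
$$
e_h(\xi_h;\pi)=\min\Big\{1,\sum_{i\le h}k_i\Big\}-\min\Big\{1,\sum_{i<h}k_i\Big\}
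$$
are nonnegative and sum to at most one.

**Observation model.** In round $r\in[R]$, the learner uses earlier observations to choose a batch size $n_r$ and a policy for each episode. The episodes run independently. The teacher then reveals its full action distribution at every visited prefix. We require $\sum_rn_r\le T$ and $\widehat\pi\in\Pi$.

A learner uses *student rollouts* if it executes only policies in $\Pi$. The environment is *known* if its initial law and transitions are given. All our lower bounds allow arbitrary rollouts and known environments.

**Boundedness assumptions.**

**Assumption 2.1 (Relative second moment).** For some $B\ge1$, every $\pi\in\Pi$ has $\mathbb E_{P^\pi}K_\pi^2\le B\,L(\pi)<\infty$.

**Assumption 2.2 (Likelihood ratio).** For some $B_\infty>1$, every $\pi\in\Pi$ has $P^\pi\le e^{B_\infty}Q$.

**Fact 2.3 (LWZ).**

- (a) Assumption 2.2 implies Assumption 2.1 with $B=4(B_\infty+1)$. Under Assumption 2.1, $\overline L\le L\le2B\overline L$ on $\Pi$.
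- (b) Every policy with $L(\pi)<\infty$ satisfies $D_{\rm H}^2(P^\pi,Q)\le6\overline L(\pi)$.
- (c) Under Assumption 2.1, $T$ rounds of student rollouts achieve (1).
- (d) For $N=2^d$ and $\delta\le1/8$, every learner has a realizable two-action instance on which $L(\widehat\pi)\gtrsim B\min\{1,\log(N/\delta)/T\}$ with probability greater than $\delta$. This holds under Assumption 2.1, and under Assumption 2.2 with $B_\infty$ for $B$.

## 3 Learning under a relative second moment

### 3.1 Why a few rounds can fail

Suppose the teacher spells a secret string, and its feedback is informative only while the rollout has spelled correctly. A round then reveals about one symbol. If policies usually stop early, the moment condition holds even over an enormous alphabet.

**Proposition 3.1 (Fixed-round lower bound).** For $B\ge1$ and $R\le T$, every $R$-round learner has a realizable instance satisfying Assumption 2.1, with $\log N=(R+1)\log(8T)$, on which
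$$
L(\widehat\pi)\ge\frac B{112}\min\Big\{\frac12,\frac B{84\log(8T)}\Big\}^R\quad\text{with probability at least }3/4 .
$$

### 3.2 Designing rollouts for coverage

For a rollout law $\nu$ and a cap $U\ge1$, define the *visible loss* and the *uncovered mass*
$$
v_U(\pi;\nu)=\sum_{h,\xi_h}\min\{P^\pi(\xi_h),U\nu(\xi_h)\}\,e_h(\xi_h;\pi),\qquad
u_U(\pi;\nu)=P^\pi\{\exists h:P^\pi(\xi_h)>U\nu(\xi_h)\}.
$$
The case $U=1$ is the truncated loss of LWZ. Since $\sum_he_h\le1$,
$$
v_U\le\overline L\le v_U+u_U. \tag{2}
$$
Let $\widehat v_U(\pi)$ be the average of $\sum_h\min\{U,P^\pi(\xi_h)/\nu(\xi_h)\}\,e_h(\xi_h;\pi)$ over a batch drawn from $\nu$. Each episode contributes a value in $[0,U]$ with mean $v_U(\pi;\nu)$.

A *design* for $S\subseteq\Pi$ consists of a compact family $\mathcal N$ of rollout laws, lower semicontinuous costs $c_r(\pi,\nu)\in[0,\infty]$ for $r\le m+1$, and bonuses $b_r(\pi,\nu)\in[0,1]$ for $r\le m$. None of these may involve the teacher. Fix the unoptimized constants $C_0=976$, $C_1=2+384C_0$ and $C_2=4C_1+4$. The design is *valid* if:

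1. $c^*:=\min_{\nu\in\mathcal N}\max_{\pi\in S}c_1(\pi,\nu)$ is finite.
2. $b_r\ge u_U$ for at least $m/2$ values of $r$.
3. Whenever $r\le m$ and $c_r(\cdot,\nu)$ is finite, some $\nu'\in\mathcal N$ satisfies
$$
c_{r+1}(\pi,\nu')+b_r(\pi,\nu)\le c_r(\pi,\nu)+C_1v_U(\pi;\nu)\qquad\text{for all }\pi\in S. \tag{3}
$$

The witness $\nu'$ may depend on the teacher, because the algorithm needs only its existence.

> **Algorithm 1 (One stage).** Input: $S$, a design, cap $U$, number of rounds $m$, batch size $n$.
>
> Set $\lambda=n/(2C_1U)$. For $r=1,\dots,m$:
>
> 1. Choose $\nu_r\in\mathcal N$ to minimize
> $$Z_r(\nu)=\sum_{\pi\in S}\exp\Big(\lambda c_r(\pi,\nu)+\lambda\sum_{i<r}\big[b_i(\pi,\nu_i)-2C_1\widehat v^{(i)}(\pi)\big]\Big).$$
> 2. Draw $n$ episodes from $\nu_r$ and compute $\widehat v^{(r)}=\widehat v_U$.
>
> Return $\widehat V=\frac1m\sum_r\widehat v^{(r)}$.

**Lemma 3.2 (Stage guarantee).** Let $\Delta=U\log(3N/\delta)/(mn)$. For a valid design, with probability at least $1-\delta$, every $\pi\in S$ satisfies
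$$
\widehat V(\pi)\le2\overline L(\pi)+\Delta,\qquad \overline L(\pi)\le C_2\big(\widehat V(\pi)+\Delta+c^*/m\big).
$$

The stage pays for $\log N$ only once, so a single batch may be too small for uniform convergence.

**Lemma 3.3 (Capacity design).** Let $U\ge e^5$ and let $\mathcal N$ consist of the mixtures $P^w$ supported on $S$. Under Assumption 2.1, the choices $c_r=C_1\mathrm{KL}(P^\pi\|\nu)/\log U$ and $b_r=u_U$ form a valid design, and
$$
c^*\le\frac{2C_1B}{\log U}\max_{\pi\in S}\overline L(\pi).
$$

### 3.3 The optimal number of rounds

For $T\ge eB$, put $D=\log(T/B)$ and
$$
\mathsf R(B,T)=B\log(eD)+\frac D{\log(e+D/B)}.
$$

**Theorem 3.4 (Second-moment guarantee).** Suppose Assumption 2.1 holds, and $B$ and the environment are known.

- (a) A learner with student rollouts achieves (1) in $O(\mathsf R(B,T))$ rounds. For fixed $B$, it uses at most $(1+o(1))\log T/\log\log T$ rounds.
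- (b) Fix $B$ and $R$. If $T$ is large and $\log(N/\delta)\le T^{1/4}$, then $R$ rounds of student rollouts give $L(\widehat\pi)\lesssim B\big(L^\star+(CB/\log T)^R\big)$ with probability at least $1-\delta$, for a universal $C$.

**Theorem 3.5 (Optimality of the round count).** For every $\kappa\ge1$ there is $C_\kappa$ such that the following holds for $T\ge C_\kappa B$. Suppose an $R$-round learner achieves $L(\widehat\pi)\le\kappa B\log(4N)/T$ with probability $3/4$ on every realizable two-action instance satisfying Assumption 2.1. Then $R\gtrsim\mathsf R(B,T)$.

If the guarantee holds for all finite action sets and $B$ is fixed, then $R\ge(1-o(1))\log T/\log\log T$.

*Proof sketch of Theorem 3.4.* Suppose the surviving students have clipped loss at most $e^j$ times the target. We can then afford $\log U\asymp j$ while spending an $e^{-j/2}$ fraction of the episodes. By the two lemmas, $m$ rounds divide the loss by about $mj/B$. Thus one round lowers $j$ by about $\log(j/B)$ when $j\gg B$, and $O(B/j)$ rounds lower it by one otherwise. Summing over $j$ gives $\mathsf R(B,T)$. Full proofs are in Appendices B and C.

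## 4 Round budgets independent of the sample size

### 4.1 Learning under a likelihood-ratio bound

Under Assumption 2.2, a different design has $c^*=0$, and one stage suffices.

**Theorem 4.1 (Likelihood-ratio guarantee).** Suppose Assumption 2.2 holds, and $B_\infty$ and the environment are known. For every $R\le T$, an $R$-round learner, whose rollouts may lie outside $\Pi$, achieves with probability at least $1-\delta$
$$
L(\widehat\pi)\lesssim B_\infty\Big(L^\star+e^{4B_\infty/R}\,\frac{\log(N/\delta)}T\Big).
$$

### 4.2 Learning in an unknown environment

The next result holds in exactly the online model of LWZ. It reduces their $T$ rounds to $\lceil\log N\rceil$.

**Theorem 4.2 (Class-size guarantee).** Under Assumption 2.1, for every $R\ge1$, an $R$-round learner with student rollouts achieves with probability at least $1-\delta$
$$
L(\widehat\pi)\lesssim B\Big(L^\star+\frac{N^{1/R}(R+\log(1/\delta))}T\Big).
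$$
It needs no knowledge of $B$ or the environment.

**Theorem 4.3 (Optimality of both trade-offs).** Let $N=2^d$, $R\le d$, $B\ge40d$ and $\delta\le1/8$. Under either assumption, with $B_\infty=B$, every $R$-round learner has a realizable two-action instance on which, with probability greater than $\delta$,
$$
L(\widehat\pi)\gtrsim B\min\Big\{1,\frac{N^{1/R}(R+\log(1/\delta))}T\Big\}.
$$
Consequently, under Assumption 2.2, any $R$-round guarantee $C_{\rm est}\log(N/\delta)/T$ that is uniform in $N$ and $T$ requires $C_{\rm est}\gtrsim B_\infty e^{cB_\infty/R}$, for a universal $c>0$.

## 5 Conclusion

Optimal reverse-KL distillation needs far fewer rounds than episodes, and the tails of the student–teacher discrepancy decide how many. Our algorithms enumerate $\Pi$ and are not computationally efficient. We leave open whether Theorems 3.4 and 4.1 extend to unknown environments, and whether student rollouts suffice in Theorem 4.1.

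# Appendices

## A Related work

**Limited adaptivity.** Wu et al. (2026) and Zhao et al. (2026) report good empirical results from one frozen rollout batch. Proposition 3.1 shows that the moment condition alone cannot give such a scheme a polynomial rate. Rounds have also been studied for bandits (Gao et al., 2019) and linear MDPs (Huang et al., 2022). Hidden-path instances and $N^{1/R}$ trade-offs are familiar from multi-round search.

**Exploration design.** Kim et al. (2026) use the principle that better policies improve later coverage. Optimizing a potential over exploration laws, with only an existence proof for a good law, follows Lattimore and Szepesvári (2020). The proof of Lemma 3.3 uses the classical optimality conditions for channel capacity (Gallager, 1968).

## B Upper bounds

By Fact 2.3(a), it suffices to bound $\overline L(\widehat\pi)$.

### B.1 Proof of Lemma 3.2

Write $v^{(r)}=v_U(\pi;\nu_r)$, and let $\mathbb E_r$ condition on the history before round $r$. For $X\in[0,1]$, convexity gives $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence
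$$
\mathbb E_r\exp\big(\tfrac n{2U}(v^{(r)}-2\widehat v^{(r)})\big)\le1,\qquad
\mathbb E_r\exp\big(\tfrac nU(\widehat v^{(r)}-2v^{(r)})\big)\le1. \tag{4}
$$
Let $\nu'$ be the witness in (3) for $\nu_r$. It does not depend on the data of round $r$. By (3) and (4),
$$
\mathbb E_r\min_\nu Z_{r+1}(\nu)\le\mathbb E_rZ_{r+1}(\nu')\le Z_r(\nu_r).
$$
Inductively all these minima are finite, and $\mathbb E\min Z_{m+1}\le Ne^{\lambda c^*}$. Since $c_{m+1}\ge0$, Markov's inequality gives, with probability at least $1-\delta/3$,
$$
\sum_rb_r(\pi,\nu_r)\le c^*+2C_1m\big(\widehat V(\pi)+\Delta\big)\qquad\text{for all }\pi\in S.
$$
Next multiply (4) over rounds and take union bounds. With probability at least $1-2\delta/3$, every $\pi\in S$ has
$$
\sum_rv^{(r)}\le2m(\widehat V+\Delta),\qquad m\widehat V\le2\sum_rv^{(r)}+m\Delta .
$$
The last inequality and (2) give the first claim. For the second, (2) and validity give $\frac m2\overline L\le\sum_r(v^{(r)}+b_r)$. ∎

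### B.2 Proof of Lemma 3.3

Fix $\nu$ with finite costs and a distribution $w$ on $S$. Abbreviate $v=v_U(\cdot;\nu)$ and $u=u_U(\cdot;\nu)$.

*Prefixes where the mixture is uncovered.* Let $F$ be the event that some prefix has $P^w(\xi_h)>U\nu(\xi_h)/4$, and put $f=P^w(F)$. Summing over the first such prefixes gives $\nu(F)\le4f/U$. By data processing,
$$
\mathrm{KL}(P^w\|\nu)\ge f\log(U/4)-f\ge\tfrac12f\log U. \tag{5}
$$
Prefixes with $P^w>U\nu$ contribute at most $f$ to $v_1(\pi;P^w)$. So $v_1(\pi;P^w)\le v(\pi)+f$, and Lemma D.2 yields
$$
\langle w,\overline L\rangle\le2C_0(\langle w,v\rangle+f). \tag{6}
$$

*Prefixes where a student is uncovered.* Let $E$ be the event that some prefix has $P^\pi>4P^w$. Then $P^w(E)\le P^\pi(E)/4$, so $D_{\rm H}^2(P^\pi,P^w)\ge P^\pi(E)/4$. Therefore
$$
u(\pi)\le P^\pi(F)+4D_{\rm H}^2(P^\pi,P^w).
$$
Convexity, the triangle inequality and Fact 2.3(b) give $\sum_\pi w(\pi)D_{\rm H}^2(P^\pi,P^w)\le24\langle w,\overline L\rangle$. With (5), (6) and $\gamma=C_1/\log U$, we obtain
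$$
\langle w,u\rangle\le f+96\langle w,\overline L\rangle\le C_1\langle w,v\rangle+\gamma\,\mathrm{KL}(P^w\|\nu). \tag{7}
$$

*One witness for all students.* Let $I(w)=\sum_\pi w(\pi)\mathrm{KL}(P^\pi\|P^w)$. Recall the identity
$$
\sum_\pi w(\pi)\mathrm{KL}(P^\pi\|\nu)=I(w)+\mathrm{KL}(P^w\|\nu). \tag{8}
$$
Put $a(\pi)=u(\pi)-C_1v(\pi)-\gamma\mathrm{KL}(P^\pi\|\nu)$ and $\Gamma(w)=\gamma I(w)+\langle w,a\rangle$. By (7) and (8), $\Gamma\le0$ everywhere. At a maximizer $w$, the derivative toward each vertex $\pi$ is nonpositive, that is,
$$
\gamma\,\mathrm{KL}(P^\pi\|P^w)+a(\pi)\le\Gamma(w)\le0 .
$$
This is (3) with $\nu'=P^w$.

The same optimality condition with $a=0$ gives $c^*\le\gamma\max_wI(w)$. Finally, (8) with $Q$ in place of $\nu$ gives $I(w)\le\max_SL\le2B\max_S\overline L$. ∎

### B.3 Proof of Theorem 3.4

*Pruning.* Put $C_3=2C_1C_2$. Call a nonempty set $S$ *$\epsilon$-good* if either

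- (i) $\pi^\dagger\in S$ and $\max_S\overline L\le\epsilon$, or
- (ii) $\max_S\overline L\le14C_3L^\star$.

Run a stage with the capacity design on an $\epsilon$-good set. Suppose its parameters satisfy
$$
\Delta\le\frac{\epsilon'}{6C_3},\qquad\frac{B\epsilon}{m\log U}\le\frac{\epsilon'}{3C_3}. \tag{9}
$$
Let $S'\subseteq S$ consist of a minimizer of $\widehat V$ and all students with $\widehat V\le\epsilon'/(3C_3)$. We claim that $S'$ is $\epsilon'$-good on the event of Lemma 3.2.

Property (ii) passes to subsets. Under (i), Lemmas 3.2 and 3.3 give
$$
\overline L\le C_3\widehat V+\epsilon'/2\ \text{ on }S,\qquad \widehat V(\pi^\dagger)\le2L^\star+\frac{\epsilon'}{6C_3}.
$$
If $L^\star\le\epsilon'/(12C_3)$, then $S'$ satisfies (i) with $\epsilon'$. Otherwise $\max_{S'}\overline L\le2C_3L^\star+\epsilon'\le14C_3L^\star$. This proves the claim. The learner starts from $\Pi$, which is $1$-good, and returns any final survivor.

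*Part (b).* Run $R$ stages with $m=1$, $U=\sqrt T$, $n=\lfloor T/R\rfloor$ and failure probability $\delta/R$. Stage $r$ has target $(6C_3B/\log T)^r$. Since $\Delta=O_R(T^{-1/4})$, condition (9) holds for large $T$.

*Schedule for part (a).* If $\log N<B$, apply Theorem 4.2 with $R=\lceil\log N\rceil$. Otherwise set $\epsilon_j=e^jA\log(3N/\delta)/T$ for a large universal $A$. Start at the least $j_0\ge0$ with $\epsilon_{j_0}\ge1$. Then $j_0\le D$.

Put $B'=12C_3B$. At level $j\ge1$, run a stage with failure probability $\delta e^{-j}$ and
$$
U=e^{5+j/4},\qquad m_j=\lceil eB'/j\rceil,\qquad n_j=\Big\lceil\frac{Te^{-j/2}}{4m_j}\Big\rceil .
$$
Its target is level $j-z_j$, where $z_j=\max\{1,\lfloor\log(j/B')\rfloor\}\le j$. Stop at level $0$.

The second condition in (9) follows from $e^{z_j}\le jm_j/B'$. For the first, $e^{z_j}\le ej$ gives
$$
\Delta/\epsilon_{j-z_j}\le4e^6j(1+j)e^{-j/4}/A,
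$$
which is at most $1/(6C_3)$ for large $A$. The failure probabilities sum to less than $\delta$. So the final set is $\epsilon_0$-good, which gives (1).

*Counting rounds.* Since $z_j$ is nondecreasing, there are at most $\sum_{j\le D}1/z_j$ stages. The total number of rounds is therefore at most
$$
R_0=eB'\log(eD)+\sum_{j\le D}1/z_j .
$$
The sum is $O(D/\log(e+D/B))$. This is immediate if $D\le e^4B'$, and otherwise follows by splitting at $j=\sqrt{B'D}$. For fixed $B$, we have $R_0=(1+o(1))D/\log D$.

At most $T/2+R_0$ episodes are used. If $R_0>T/2$, use Fact 2.3(c) instead. ∎

### B.4 Proof of Theorem 4.1

Let $\mathcal N$ be the set of all policy laws, which is convex and compact. Take $m=R$ and $n=\lfloor T/R\rfloor$, and set
$$
g=\max\{1,2B_\infty/R\},\qquad U=8e^{2g},\qquad t_r=(R/2+1-r)_+ .
$$
For each student $\pi$, define
$$
y_\nu=\frac1g\max_h\log\frac{P^\pi(\xi_h)}{8\nu(\xi_h)},\qquad
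c_r=\mathbb E_{P^\pi}(y_\nu-t_r)_+,\qquad b_r=P^\pi\{y_\nu>t_r+1\}.
$$
Assumption 2.2 gives $y_Q\le R/2=t_1$, so $c^*=0$. Also $u_U=P^\pi\{y_\nu>2\}\le b_r$ for $r\ge R/2$.

To prove (3), let $\sigma$ be the first step with $Q(\xi_h)>2e^{2g}\nu(\xi_h)$, or $H+1$ if there is none. Let $\widetilde\nu$ follow the teacher before step $\sigma$ and the policy of $\nu$ from then on. Put $\nu'=(\nu+\widetilde\nu)/2$, which does not depend on $\pi$. Then
$$
\nu'(\xi_h)\ge Q(\xi_h)/2\quad(h<\sigma),\qquad \nu'(\xi_h)\ge e^{2g}\nu(\xi_h)\quad(h\ge\sigma).
$$
Let $E$ be the event that $\pi$ is far from the teacher, as defined in Appendix D, at some step before $\sigma$. Outside $E$ we have $y_{\nu'}\le(y_\nu-2)_+$. Everywhere, $\nu'\ge\nu/2$ gives $y_{\nu'}\le y_\nu+1$. Since $t_{r+1}=(t_r-1)_+$,
$$
(y_{\nu'}-t_{r+1})_++\mathbf 1\{y_\nu>t_r+1\}\le(y_\nu-t_r)_++3\cdot\mathbf 1_E .
$$
Apply Lemma D.1 with $\zeta$ the earlier of $\sigma$ and the first far step. Before $\zeta$ we have $P^\pi\le4Q\le U\nu$, so $P^\pi(E)\le24v_U(\pi;\nu)$. Taking expectations proves (3), because $72\le C_1$.

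By Lemma 3.2, a minimizer of $\widehat V$ over $\Pi$ has $\overline L\le2C_2(L^\star+\Delta)$. Finally, $U\le8e^2e^{4B_\infty/R}$ and $mn\ge T/2$. ∎

### B.5 Proof of Theorem 4.2

We first construct an $R$-round test for a threshold $\epsilon\le2$. With probability at least $1-\delta$, it accepts $\pi^\dagger$ if $\overline L(\pi^\dagger)\le\epsilon$, and it rejects every student in
$$
\Pi_2=\{\pi:\overline L(\pi)>C_0(4+8C_0)\epsilon\}.
$$

*The test.* Set
$$
q=1+\frac{\log(2/\delta)}R,\qquad n=\Big\lceil\frac{500qN^{1/R}}\epsilon\Big\rceil,\qquad\eta=\frac{n\epsilon}{6q}\ge4e^3N^{1/R}.
$$
Start from $W_1\equiv1$. In round $r$, draw $n$ episodes from $P^{w_r}$, where $w_r\propto W_r$. The transitions cancel in $P^\pi/P^{w_r}$, so $\widehat v_U$ is computable. With $\max\emptyset=0$, define
$$
\widehat x(\pi)=\max\{x\in(0,1]:\widehat v_{1/x}(\pi)\ge2\epsilon\},\qquad
x(\pi)=\max\{x\in(0,1]:v_{1/x}(\pi;P^{w_r})\ge4\epsilon\}.
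$$
Update $W_{r+1}(\pi)=W_r(\pi)e^{-\eta\widehat x(\pi)}$. Accept $\pi$ if $W_{R+1}(\pi)\ge e^{-R}$.

*Acceptance.* Suppose $\overline L(\pi)\le\epsilon$. The function $x\mapsto\widehat v_{1/x}$ is continuous and nonincreasing, so the Chernoff bound gives $\mathbb P_r\{\widehat x\ge x\}\le e^{-2q\eta x}$. Hence $\mathbb E_re^{q\eta\widehat x}\le2$. So $\pi$ is rejected with probability at most $2^Re^{-qR}\le\delta/2$.

*Visibility.* For any $\pi$, the lower Chernoff bound gives $\mathbb P_r\{\widehat x(\pi)<x(\pi)\}\le e^{-3q\eta x(\pi)}$. In the conditional $L^q$ norm,
$$
\|e^{-\eta\widehat x(\pi)}\|_q\le2e^{-\eta x(\pi)}. \tag{10}
$$
Let $\Pi_1=\{\overline L>8C_0\epsilon\}\supseteq\Pi_2$ and $E_x=\{\pi\in\Pi_1:x(\pi)<x\}$. We claim that $w_r(E_x)<x$ for all $x>0$. Otherwise $x\le1$, and $w=w_r(\cdot|E_x)$ satisfies $P^w\le P^{w_r}/x$. Lemma D.2 then gives $\langle w,v_{1/x}\rangle>4\epsilon$, contradicting the definition of $E_x$. Consequently,
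$$
\sum_{\pi\in\Pi_1}w_r(\pi)e^{-\eta x(\pi)}=\int_0^\infty\eta e^{-\eta x}w_r(E_x)\,dx\le\frac1\eta . \tag{11}
$$
Lemma D.2 also gives $v_1(\pi;P^{\pi'})\ge4\epsilon$ for $\pi\in\Pi_2$ and $\pi'\notin\Pi_1$. If $w_r(\Pi_1)<1/2$, concavity therefore gives $x(\pi)\ge1/2$ on $\Pi_2$.

*Rejection.* Put $\alpha=1/\log\eta$ and $\Phi_r=W_r(\Pi_1)^{1-\alpha}W_r(\Pi_2)^\alpha$. Both factors are nonincreasing in $r$. By (10), (11) and Minkowski's inequality:

- If $w_r(\Pi_1)\ge1/2$, then $\|W_{r+1}(\Pi_1)\|_q\le4W_r(\Pi_1)/\eta$.
- Otherwise, $\|W_{r+1}(\Pi_2)\|_q\le2e^{-\eta/2}W_r(\Pi_2)$.

In both cases, Jensen's inequality and $\eta\ge2\log^2\eta$ give $\|\Phi_{r+1}\|_q\le4e\Phi_r/\eta$. Accepting a member of $\Pi_2$ forces $\Phi_{R+1}\ge e^{-R}$. Since $\Phi_1\le N$, this has probability at most
$$
\big(N(4e^2/\eta)^R\big)^q\le e^{-Rq}\le\delta/2.
$$

*Unknown threshold.* Let $\epsilon_0=AN^{1/R}(R+\log(1/\delta))/T$. We may assume $\epsilon_0<1$. Run the tests with parameters $(2^i\epsilon_0,2^{-i}\delta)$ in parallel, from $i=1$ until the threshold first reaches one. They use at most
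$$
502N^{1/R}\sum_{i\ge1}\frac{R+\log(2^{i+1}/\delta)}{2^i\epsilon_0}\le T
$$
episodes for large $A$. Return a student accepted at the smallest threshold that accepts one, or any student if none does. With probability at least $1-\delta$ all tests succeed, and then $\overline L(\widehat\pi)\lesssim L^\star+\epsilon_0$. ∎

## C Lower bounds

### C.1 Copying instances

*MDP and policy class.* The prompt is a random length $\Lambda\in\{0,\dots,d\}$. The state records the prompt and all past actions. The actions are $k\ge2$ symbols and a stop action. Step $h$ is *live* if $h\le\Lambda$ and no stop has occurred. All policies coincide at other steps. For a symbol $a$, define
$$
\psi_a(a')=\frac{e^{\beta\mathbf 1\{a'=a\}}}{e^\beta+k-1}.
$$
The class is $\{\pi_\theta:\theta\in[k]^d\}$. At a live step, $\pi_\theta$ stops with probability $1-p$. Otherwise it draws a symbol from $\psi_{\theta_h}$ if the past actions spell $\theta_{<h}$, and uniformly if they do not. We omit the stop action when $p=1$.

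The teacher is uniform on the class. Averaging converts each failure probability below into one for a fixed teacher.

**Lemma C.1.** Let $\beta=B/(28p)$ and $e^\beta\ge2dk$. Suppose that, given any live step, the number $Y$ of later live steps of a student satisfies $\mathbb EY^2\cdot\log^2k\le\beta^2$. Then Assumption 2.1 holds, and every student other than the teacher has
$$
L\ge\frac B{112}\,p^{d-1}\,\mathbb P\{\Lambda=d\}.
$$

*Proof.* Let $j$ be the first position where the two strings differ. Then $K_\pi=0$ unless step $j$ is live and is reached along their common prefix. Since $dke^{-\beta}\le1/2$, this event has probability at least $\frac12p^{d-1}\mathbb P\{\Lambda=d\}$. Condition on it.

Step $j$ costs $p\beta(e^\beta-1)/(e^\beta+k-1)\in[p\beta/2,p\beta]$. A later step costs at most $p\log k$ on the student's string, at most $p\beta$ on the teacher's string, and zero elsewhere. The number $Y'$ of later steps on the teacher's string has $\mathbb P\{Y'\ge i\}\le2^{-i}$, so $\mathbb E(1+Y')^2\le6$. Therefore
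$$
\mathbb EK_\pi^2\le12p^2\beta^2+2p^2\beta^2\le B\,\mathbb EK_\pi,\qquad\mathbb EK_\pi\ge B/56.\qquad∎
$$

*Information gained in a round.* Let $J_r$ be the largest $h$ such that, by round $r$, some rollout has reached a live step $h$ along the teacher's string $\theta$. Set $J_r=0$ if there is none. The transcript determines $\theta_{\le J_r}$, and all strings with this prefix produce the same transcript. The remaining symbols are thus conditionally uniform. With $G_r=J_r-J_{r-1}$, a union bound gives, for integers $g\ge0$,
$$
\mathbb P_r\{G_r>g\}\le n_r\,\mathbb P\{\Lambda>J_{r-1}\}\,k^{-g}. \tag{12}
$$
Given the transcript, the output is correct with probability at most $k^{J_R-d}$.

### C.2 Proof of Proposition 3.1

Take $k=8T$, $d=R+1$, $\Lambda\equiv d$ and $p=\min\{1/2,B/(84\log k)\}$. Then $\beta\ge3\log k$ and $\mathbb EY^2\le3$, so Lemma C.1 applies. By (12), every $G_r$ is at most one with probability at least $7/8$. The output is therefore wrong with probability at least $(7/8)^2>3/4$. ∎

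### C.3 Proof of Theorem 3.5

*The leading constant.* If $R\le\log T$, the instance of Proposition 3.1 has $\log N=O(\log^2T)$. The guarantee then forces $p^R\le T^{-1+o(1)}$. For fixed $B$, this gives $R\ge(1-o(1))\log T/\log\log T$.

For two actions, we take $D$ large in terms of $\kappa$ and prove
$$
R\gtrsim B\log D\ \text{ if }B\ge\sqrt D,\qquad R\gtrsim\frac D{\log(e+D/B)}\ \text{ if }B\le D.
$$
Outside its range, each term is dominated by the other, so these two bounds suffice.

*First term.* Take $k=2$, $p=1$, $d=\lceil\beta(D-\sqrt D)\rceil$, and $\mathbb P\{\Lambda>j\}=e^{-j/\beta}$ for $0\le j<d$. Then $\mathbb EY^2\le2\beta^2$. Since $B\ge\sqrt D$ is large, also $\beta\ge4$ and $e^\beta\ge4d$.

By Lemma C.1, a wrong output has risk at least $B^2e^{\sqrt D}/(112T)$. This violates the guarantee, because $\log(4N)\le BD$. So the output is correct with probability at least $3/4$, which forces $\mathbb P\{J_R=d\}\ge1/2$.

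For $j<d$, put $X_j=D-j/\beta\ge\sqrt D$. Define $\Psi(J)=\sum_{j<J}1/X_j$. If $J_{r-1}=j<d$, then (12) gives
$$
\mathbb E_r[\Psi(J_r)-\Psi(j)]\le\sum_{0\le g<d-j}\frac{\min\{1,\,(n_rB/T)\,e^{X_j}2^{-g}\}}{X_{j+g}}.
$$
There are at most $3X_j$ terms with $g\le2X_j$, each at most $2/X_j$. The other terms sum to at most $2n_rB/(T\sqrt D)$. Summing over rounds,
$$
6R+\frac{2B}{\sqrt D}\ge\frac{\Psi(d)}2\ge\frac\beta2\log\frac D{\sqrt D+1},
$$
where the last step compares the sum with an integral. Hence $R\gtrsim B\log D$.

*Second term.* We may assume $R\le\log T$. Let $\ell=\lceil\log_2(8T)\rceil\ge B$ and $\rho=(B/(60\ell))^2$. The secret now consists of $R+1$ blocks of $\ell$ bits. A prompt is a pair $(i,z)$, where $i\in[R+1]$ has probability $\mu_i\propto\rho^i$ and $z$ is uniform on $\{0,1\}^\ell$.

On this prompt, a student copies its first $i-1$ blocks followed by one more bit, the inner product of $z$ with block $i$ modulo two. Copying works as in C.1 with $k=2$, $p=1$ and $\beta=\ell$. For the last bit, $\beta$ is lowered so that the two laws $\psi_a$ have divergence $B/4$.

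Consider a student whose first wrong block is $j$.

- If $i<j$, then $K_\pi=0$.
- If $i=j$, then $K_\pi\in\{0,B/4\}$. The parities differ with probability $1/2$, and copying succeeds with probability at least $1/2$. So $L(\pi)\ge\mu_jB/16$.
- If $i>j$, the calculation in Lemma C.1 gives $\mathbb E[K_\pi^2\mid i]\le14(i-j)^2\ell^2$.

Using $\sum_{t\ge1}t^2\rho^t\le12\rho$, we get
$$
\mathbb EK_\pi^2\le\tfrac B4L(\pi)+168\,\ell^2\rho\,\mu_j\le B\,L(\pi).
$$
Thus Assumption 2.1 holds. Every wrong student has risk at least $B\rho^R/32$.

Call round $r$ *lucky* if one of its rollouts spells the first $r$ blocks. If no earlier round was lucky, the history before round $r$ depends only on the first $r-1$ blocks. So a lucky round occurs with probability at most $T2^{-\ell}\le1/8$. Without one, the last block remains uniform, and the output is correct with probability at most $1/8$.

Since $\log N=O(\log^2T)$, the guarantee forces $\rho^R\le T^{-1+o(1)}$. Finally, $B\le D$ gives $D\le\log T\le2D$, so $\log(1/\rho)\lesssim\log(e+D/B)$. ∎

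### C.4 Proof of Theorem 4.3

Take $k=2$ and $p=1$ in C.1. Let $\Lambda=d$ with probability $\rho$, and $\Lambda=0$ otherwise. Since $B\ge40d$, Lemma C.1 applies, and wrong students have risk at least $B\rho/112$. Along a trajectory, at most one action has likelihood ratio above two, and that ratio is at most $e^\beta$. Hence $P^\pi\le2^de^\beta Q\le e^BQ$.

If $N^{1/R}<72$, the bound follows from Fact 2.3(d) and $R\le d$. Otherwise we prove its two terms separately and take the larger.

*Class-size term.* By (12), $\mathbb P_r\{2^{G_r}\ge t\}\le2\rho n_r/t$ for $t>1$. Integrating gives
$$
\mathbb E_r2^{G_r/2}\le1+2\sqrt{2\rho n_r}\le3\sqrt{1+\rho n_r}.
$$
So the product of the variables $2^{G_r/2}/(3\sqrt{1+\rho n_r})$ has mean at most one. Since $\prod_r(1+\rho n_r)\le(1+\rho T/R)^R$, the success probability is at most
$$
\mathbb E\,2^{(J_R-d)/2}\le\Big(\frac{9(1+\rho T/R)}{N^{1/R}}\Big)^{R/2}.
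$$
This is at most $1/2$ for $\rho=\min\{1,RN^{1/R}/(72T)\}$.

*Confidence term.* Let $g=\lceil d/R\rceil-1$, so that $Rg<d$ and $2^g\ge N^{1/R}/2$. Take $\rho=\min\{1/2,\,2^g\log(1/(2\delta))/(4T)\}$.

Given the history and $\theta$, the episodes of round $r$ pass step $J_{r-1}+g$ along the teacher's string independently. Each has probability at most $\rho$, with posterior mean at most $\rho2^{-g}$. The bound $1-x\ge e^{-2x}$ on $[0,1/2]$ and Jensen's inequality give
$$
\mathbb P_r\{G_r\le g\}\ge\exp(-2\rho n_r2^{-g}).
$$
Thus $\prod_r\mathbf 1\{G_r\le g\}\exp(2\rho n_r2^{-g})$ has mean at least one. It follows that $\mathbb P\{J_R<d\}\ge\exp(-2\rho T2^{-g})\ge\sqrt{2\delta}$. The output is wrong with probability at least $\frac12\sqrt{2\delta}>\delta$.

*The likelihood-ratio consequence.* Take $d=\lfloor B_\infty/40\rfloor$, $\delta=1/8$ and $T$ large. For $R\le d$,
$$
C_{\rm est}\gtrsim B_\infty(R/d)\,2^{d/R}\gtrsim B_\infty2^{d/(2R)}.
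$$
For $R>d$, use Fact 2.3(d). ∎

## D Auxiliary lemmas

Say that $\pi$ is *far* at $\xi_h$ if $P^\pi(\xi_h)>4Q(\xi_h)$ or $Q(\xi_h)>4P^\pi(\xi_h)$.

**Lemma D.1 (Stopping).** Let $L(\pi)<\infty$. Let $\zeta\in[H+1]$ be such that $\xi_h$ determines the event $\{\zeta\le h\}$, and put $\alpha=\mathbb E_{P^\pi}\sum_{h<\zeta}e_h(\xi_h;\pi)$. Let $E$ be the event that $\zeta\le H$ and $\pi$ is far at $\xi_\zeta$. Then
$$
\max\{P^\pi(E),Q(E)\}\le24\alpha,\qquad P^\pi\{\zeta\le H\}\le2Q\{\zeta\le H\}+12\alpha .
$$

*Proof.* Consider the policy that follows $\pi$ before step $\zeta$ and the teacher from then on. Its clipped loss is $\alpha$, and it gives each stopped prefix the probability $P^\pi(\xi_\zeta)$. Fact 2.3(b) and data processing yield
$$
\sum_{\xi_\zeta:\,\zeta\le H}\Big(\sqrt{P^\pi(\xi_\zeta)}-\sqrt{Q(\xi_\zeta)}\Big)^2\le6\alpha .
$$
At a far prefix, the summand is at least a quarter of the larger probability. This proves the first claim. The second follows from $x\le2y+2(\sqrt x-\sqrt y)^2$. ∎

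LWZ bound $\overline L(\pi)$ by a multiple of $v_1(\pi;P^{\pi'})+\overline L(\pi')$, which is informative when the rollout policy $\pi'$ is good. The following strengthening remains informative when both students are poor.

**Lemma D.2 (Mutual visibility).** Suppose $L<\infty$ on $\Pi$. For all $\pi,\pi'\in\Pi$ and every distribution $w$ on $\Pi$,
$$
\overline L(\pi)\le C_0\big(v_1(\pi;P^{\pi'})+v_1(\pi';P^\pi)\big),\qquad
\langle w,\overline L\rangle\le2C_0\langle w,v_1(\cdot;P^w)\rangle .
$$

*Proof.* Let $\zeta$ be the first step at which either student is far, or $H+1$ if there is none. Define $\alpha,\alpha'$ for $\pi,\pi'$ as in Lemma D.1. Before $\zeta$, the two students' prefix probabilities are within a factor $16$. Hence $\alpha\le16v_1(\pi;P^{\pi'})$ and $\alpha'\le16v_1(\pi';P^\pi)$.

Lemma D.1 gives $Q\{\zeta\le H\}\le24(\alpha+\alpha')$, and then
$$
\overline L(\pi)\le\alpha+P^\pi\{\zeta\le H\}\le61(\alpha+\alpha').
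$$
This is the first claim, since $61\cdot16=C_0$. For the second, average over independent $\pi,\pi'\sim w$ and use the concavity of $\nu\mapsto v_1(\pi;\nu)$. ∎
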